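# Learning Context-Free Grammars from Structural Data by Refuting One Transition at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakakibara proved that every context-free grammar can be learned, up to structural equivalence, in polynomial time from structural membership and structural equivalence queries. We give a short, self-contained proof that uses no observation table and stores no distinguishing contexts. The learner guesses its transitions arbitrarily, and each counter-example refutes one guess. The only constraints are that a refuted guess is never repeated and that no transition replaces a tree by a larger one. No membership query is made on a tree larger than the largest counter-example.

## 1 Introduction

Sakakibara [9] extended Angluin's algorithm for finite automata [1] to context-free grammars whose unlabelled derivation trees are available to the learner. His algorithm keeps an observation table whose rows are trees and whose columns are contexts. To prove it correct, one shows that the table can be made closed and consistent, that it then defines an automaton agreeing with its entries, and that these automata grow until they reach the minimum one.

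In this paper we prove the same theorem with a learner that remembers only a set of trees, which serve as states, and a list of refuted transitions. Since states are trees, running the hypothesis on a counter-example rewrites it step by step into a state. Some step changes the answer to a membership query, and the transition used in that step is refuted. A tree with no target left becomes a new state. The proof consists of this observation and a count of the states. The hypothesis need not agree with earlier answers, and its states need not be pairwise inequivalent. Neither the Myhill–Nerode theorem nor the uniqueness of the minimum automaton is used.

Several ingredients come from earlier work. Locating a faulty step by substituting representatives into a counter-example is the method of Rivest and Schapire [8], and is a form of Shapiro's contradiction backtracing [10]. Angluin [2] likewise deletes one wrong production at a time, with the help of nonterminal membership queries. Drewes and Högberg [5] applied backtracing to tree automata to streamline Sakakibara's algorithm; see also the survey [4]. Their learner still classifies trees by stored contexts, as does the version with observation trees in [6]. Closest to our argument is the algorithm $L^{\#}$ for Mealy machines of Vaandrager, Garhewal, Rot and Wißmann [11]. It creates a state when all existing targets have been excluded, and its progress measure counts excluded pairs. It also maintains a tree of all observations, reuses separating words, and checks each hypothesis against that tree.

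We add two points. First, the evidence for a refutation can be discarded at once, together with all the machinery for maintaining it. Second, a size restriction settles a difficulty that does not arise for words. A state built from two earlier states may be twice as large as either, so a bound on the number of queries does not by itself bound the running time. One remedy is to present trees as directed acyclic graphs, as in [7]. We instead forbid transitions that increase size. Equivalent states may then appear, but only in decreasing order of size, so there are few of them.

## 2 Preliminaries

Fix a finite nonempty terminal alphabet $\Sigma$ and a finite nonempty set $r$ of positive integers, with maximum $d$. We consider context-free grammars over $\Sigma$ whose right-hand sides have lengths in $r$. These are the conventions of [9]: grammars are $\epsilon$-free, the learner knows $\Sigma$ and $r$, and the degree of the polynomial time bound depends on $d$.

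A *skeleton* is either a terminal $a\in\Sigma$ or a tree $\sigma(t_1,\dots,t_k)$, where $k\in r$ and $t_1,\dots,t_k$ are skeletons. Skeletons of the second kind are called *proper*. The *size* $|t|$ is the number of nodes of $t$. The skeleton of a derivation tree is obtained by relabelling every internal node with $\sigma$. The *structural description* $K(G)$ of a grammar $G$ is the set of skeletons of its derivation trees from the start symbol, all of which are proper. Grammars with the same structural description are *structurally equivalent*.

For a finite set $Q$ disjoint from $\Sigma$, put
$$X(Q)=\{\sigma(u_1,\dots,u_k)\mid k\in r,\ u_1,\dots,u_k\in Q\cup\Sigma\}.$$
A (deterministic frontier-to-root) *tree automaton* $A=(Q,\delta,F)$ has states $Q$, a transition function $\delta:X(Q)\to Q$, and final states $F\subseteq Q$. It evaluates skeletons by
$$\delta^*(a)=a,\qquad \delta^*(\sigma(t_1,\dots,t_k))=\delta\bigl(\sigma(\delta^*(t_1),\dots,\delta^*(t_k))\bigr),$$
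and accepts the set $T(A)=\{t\mid\delta^*(t)\in F\}$. Every $K(G)$ is accepted by some tree automaton: evaluate a proper skeleton to the set of nonterminals that have a derivation tree with that skeleton. An automaton for $K(G)$ with the fewest states is called *minimum*.

We need two standard facts.

**Proposition 1** *Let $t'$ be obtained from $t$ by replacing one occurrence of a subtree $x$ by a skeleton $s$. If $A$ accepts exactly one of $t$ and $t'$, then $\delta^*(x)\ne\delta^*(s)$.*

*Proof.* The value of an internal node depends only on the values of its children. So $\delta^*(x)=\delta^*(s)$ would give $\delta^*(t)=\delta^*(t')$. Q.E.D.

**Proposition 2** *Given $A=(Q,\delta,F)$, let $G(A)$ be the grammar whose nonterminals are the states and a new start symbol $Z$, and which has, for each $x=\sigma(u_1,\dots,u_k)\in X(Q)$, the production $\delta(x)\to u_1\cdots u_k$ and, if $\delta(x)\in F$, also $Z\to u_1\cdots u_k$. Then $K(G(A))=T(A)$.*

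*Proof.* Each right-hand side belongs to exactly one state, the one given by $\delta$. By induction on $t$, there is therefore exactly one way to make a proper skeleton $t$ into a derivation tree by labelling its internal nodes with states, and the root receives $\delta^*(t)$. The symbol $Z$ occurs in no right-hand side, and it can replace the root label exactly when $\delta^*(t)\in F$. Q.E.D.

## 3 The learning algorithm

Let $G$ be the unknown grammar and put $U=K(G)$. A *structural membership query* asks whether a given skeleton lies in $U$. A *structural equivalence query* asks whether $K(G')=U$ for a given grammar $G'$. A negative answer comes with a *counter-example*, a skeleton lying in exactly one of the two sets.

The learner keeps a finite set $S$ of proper skeletons and a set $R$ of *refuted* pairs of skeletons. A *candidate* for a proper skeleton $x$ is an element
$$s\in S\quad\text{with}\quad |s|\le|x|\quad\text{and}\quad (x,s)\notin R.$$
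The elements of $X(S)$ are themselves proper skeletons, and some of them may belong to $S$. Choosing any candidate $f(x)$ for each $x\in X(S)$ gives a tree automaton
$$H=(S,\ f,\ S\cap U).$$
It accepts a proper skeleton $t$ if and only if the skeleton $f^*(t)$ lies in $U$.

The evaluation of $t$ by $H$ can be carried out in place. Visit the internal nodes of the original tree $t$, children before parents, and at each one replace the subtree $x$ currently standing there by $f(x)$. When a node is visited, the subtrees at its children have already been replaced by their values under $f^*$. Hence $x\in X(S)$, and the node receives its own value under $f^*$. The result is a sequence of skeletons
$$t=t_0,\ t_1,\ \dots,\ t_\ell=f^*(t),\qquad \ell<|t|,$$
which we call the *reduction* of $t$. Since $|f(x)|\le|x|$, every $t_i$ has size at most $|t|$.

**The Learning Algorithm**

Start with $S=\{s_0\}$, where $s_0$ is a smallest proper skeleton, and $R=\emptyset$. Repeat the following round.

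1. Choose a candidate $f(x)$ for each $x\in X(S)$. Determine $S\cap U$ by structural membership queries, and form $H$.
2. Make a structural equivalence query on $G(H)$. If the answer is *yes*, output $G(H)$ and halt.
3. Compute the reduction $t_0,\dots,t_\ell$ of the counter-example. By structural membership queries, find $i$ such that exactly one of $t_{i-1}$ and $t_i$ lies in $U$. Let $x$ be the subtree replaced in this step.
4. Add $(x,f(x))$ to $R$. If $x$ has no candidate left, add $x$ to $S$.

**Theorem 3** *For every context-free grammar $G$, the algorithm halts with a grammar structurally equivalent to $G$. Its running time is polynomial in $n$ and $m$, where $n$ is the number of states of the minimum tree automaton for $K(G)$ and $m$ is the size of the largest counter-example received.*

*Proof.* Let $(Q,\delta,F)$ be the minimum automaton for $U$. Call two proper skeletons *equivalent* if they have the same value under $\delta^*$. There are at most $n$ equivalence classes.

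*Every round can be carried out.* We show by induction that, at the start of each round, every proper skeleton has a candidate and every pair in $R$ is inequivalent. Initially $s_0$ is a candidate for every proper skeleton, and $R$ is empty.

Suppose the claim holds at the start of a round. Then step 1 is possible. If step 2 returns a counter-example $t$, then $t$ is proper, and by Proposition 2 exactly one of $t_0=t$ and $t_\ell=f^*(t)$ lies in $U$. So the index $i$ of step 3 exists. By Proposition 1, the pair $(x,f(x))$ added to $R$ is inequivalent. Only $x$ loses a candidate. If it loses its last one, it enters $S$ and becomes its own candidate, because the equivalent pair $(x,x)$ is not in $R$.

*The algorithm halts.* When $x$ enters $S$, every earlier element $s$ with $|s|\le|x|$ has $(x,s)\in R$, and so is not equivalent to $x$. In other words:

$$\text{the elements of each equivalence class enter } S \text{ in strictly decreasing order of size.}\tag{$*$}$$

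Hence only finitely many skeletons ever enter $S$. Each counter-example adds to $R$ a pair from $X(S)\times S$, and the pair is new because $f(x)$ was a candidate for $x$. So there are only finitely many counter-examples. The algorithm therefore halts in step 2, with a grammar structurally equivalent to $G$.

*The time is polynomial.* If no counter-example is received, the time is constant. Otherwise every element of $S$ has size at most $m$. This holds for $s_0$ by its choice, and each later element is a subtree of a skeleton in the reduction of a counter-example. By $(*)$, each class contributes at most $m$ elements, so $|S|\le nm$. The number of counter-examples is thus at most
$$|X(S)|\cdot|S|\ \le\ d\,(nm+|\Sigma|)^d\cdot nm\ =\ O\bigl((nm)^{d+1}\bigr).$$
A round scans $X(S)\times S$ to choose $f$, writes at most $2|X(S)|$ productions, computes one reduction, and makes at most $nm+m$ structural membership queries. Every skeleton handled has size at most $dm+1$, and every skeleton queried has size at most $m$. So each round takes polynomial time, with all trees written out in full. Q.E.D.

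The same estimate holds throughout the run, with $m$ the size of the largest counter-example received so far. The price of keeping no contexts is a larger polynomial. In particular, the bound on equivalence queries is $O((nm)^{d+1})$, against $n$ in [9]. The final automaton $H$ need not be minimum, but it is deterministic and can be minimized without further queries [3].

Sakakibara's consequence for ordinary queries on strings also follows. In a *parenthesis grammar*, two terminals $[$ and $]$ are reserved, and every right-hand side has the form $[\alpha]$ with $\alpha$ free of brackets.

**Corollary 4** *Every parenthesis grammar $G$ can be learned up to structural equivalence from ordinary membership and equivalence queries, in time polynomial in $n$ and the length of the longest counter-example.*

*Proof.* Call a proper skeleton *bracketed* if every internal node has first child $[$, last child $]$, and no other bracket among its children. The structural description of a parenthesis grammar contains only bracketed skeletons. A bracketed skeleton is determined by its string of leaves $w$, can be computed from $w$ by matching brackets, and has size at most $2|w|$.

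We simulate the algorithm. A skeleton lies in $U$ exactly when it is bracketed and $G$ generates its string of leaves, so one ordinary query answers a structural membership query. Given a proposed grammar $G'$, delete the productions that are not in parenthesis form. The resulting grammar $G''$ has as its structural description the bracketed members of $K(G')$. Ask whether $G''$ and $G$ generate the same strings. If they do, then $K(G'')=U$ and we output $G''$. If not, the bracketed skeleton of the returned string is a counter-example for $G'$. Theorem 3 gives termination and the time bound. Q.E.D.
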